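\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[nottoc]{tocbibind}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\FMPD}{\mathit{FMPD}}

\title{A Tournament Proof that Fast Multilinear Polynomial Derivatives Are Optimal among Additions-Only Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The derivatives of a multilinear polynomial in $n$ variables are obtained from $2^n$ partial sums of its terms. An algorithm that uses only additions is known to need $n\cdot 2^{n-1}$ of them for these sums, so the fast multilinear polynomial derivatives ($\FMPD$) algorithm is optimal in that class. This article proves the lower bound in one paragraph by treating each addition as a match between two indices. The proof needs no induction on $n$, no gate elimination and no rank argument. The same count shows that the variant of $\FMPD$ for derivatives up to a given order is also optimal among additions-only algorithms.
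\end{abstract}

\tableofcontents

\section{Introduction}

A multilinear polynomial (MP) in $n$ variables has one term for each $n$-bit index $j=(j_n\ldots j_1)_2$:
\[
  a(\mathbf{x})=\sum_{j=0}^{2^n-1} q_j, \qquad q_j=r_j\prod_{k=1}^{n}x_k^{j_k}.
\]

For $n=2$, for instance, $a=q_{00}+q_{01}+q_{10}+q_{11}$, and
\[
  x_1a'_{x_1}=q_{01}+q_{11},\qquad x_2a'_{x_2}=q_{10}+q_{11},\qquad x_1x_2a''_{x_1x_2}=q_{11}.
\]

In general, each derivative is a partial sum of the terms divided by a monomial. The $\FMPD$ algorithm of Aronov \cite{Aronov} finds all these sums with $n\cdot2^{n-1}$ additions. It is also known as the fast zeta transform and goes back to Yates \cite{Yates}. The main theorem of \cite{Aronov} says that no additions-only algorithm does better. Earlier, Kennes \cite{Kennes,KennesSmets} obtained this bound as a case of a result on lattices. Boyar and Find \cite{BoyarFind} proved it by gate elimination, and Selezneva \cite{Selezneva} independently proved a similar bound.

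The proof below is a direct count. It borrows the classical idea of counting the matches of a tournament by their losers \cite[Section 5.3.3]{Knuth}, and it relies on no cited result. Section~\ref{sec:comparison} compares it with the earlier proofs.

\section{Algorithm for Partial Sums Calculation}
\label{sec:algorithm}

Write $j\succeq i$ if $j_k\ge i_k$ at every position $k$, and let $|j|$ be the number of 1s in $j$. The signs $<$ and $\le$ keep their usual meaning for integers, so $j\succeq i$ implies $j\ge i$. The partial sums are
\begin{equation}\label{eq:sums}
  a_i=\sum_{j\succeq i}q_j,\qquad 0\le i<2^n.
\end{equation}
If no $x_k$ is zero, then $a_i/\prod_k x_k^{i_k}$ is the derivative of order $|i|$ with respect to the variables marked by the 1s of $i$. The coefficients $r_j$ are arbitrary, so the $q_j$ are treated as independent inputs.

\begin{definition}
An \emph{additions-only algorithm} is a finite sequence of steps $w=u+v$, where each addend is an input $q_j$ or the result of an earlier step. Values may be copied and reused freely. The algorithm \emph{evaluates} $a_i$ if some input or result equals $a_i$ identically in the inputs.
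\end{definition}

$\FMPD$ works in place on an array that initially holds $s[j]=q_j$:
\begin{tabbing}
\qquad\=\qquad\=\qquad\=\kill
\>\textbf{for} $k=1$ \textbf{to} $n$\\
\>\>\textbf{for} each $j$ with $j_k=1$\\
\>\>\>$s[j-2^{k-1}]\leftarrow s[j-2^{k-1}]+s[j]$
\end{tabbing}
After pass $k$, the cell $s[i]$ holds the sum of those $q_j$ with $j\succeq i$ that agree with $i$ at all positions above $k$. Indeed, this is true initially ($k=0$). In pass $k$, a cell with $i_k=1$ needs no new terms, and a cell with $i_k=0$ receives exactly its missing terms, those with $j_k=1$. So the array ends with $s[i]=a_i$.

$\FMPD$ makes one addition for each pair $(j,k)$ with $j_k=1$. There are $n\cdot2^{n-1}$ such pairs.

\section{Number of Additions in Partial Sums Calculation}

Every value in an additions-only algorithm is a sum of inputs, called its \emph{terms}. Nothing cancels: the terms of $u+v$ are those of $u$ together with those of $v$.

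\begin{definition}
The \emph{leader} of a value is the smallest index among its terms. If the two addends of an addition have leaders $m<j$, then $j$ \emph{loses to} $m$ in that addition.
\end{definition}

\begin{theorem}\label{thm:main}
An additions-only algorithm that evaluates all the sums \eqref{eq:sums} makes at least $n\cdot2^{n-1}$ additions. Hence $\FMPD$ is optimal among such algorithms.
\end{theorem}

\begin{proof}
Take a pair $(j,k)$ with $j_k=1$, and let $i$ be $j$ with that digit changed to 0. Since $q_j$ is a term of $a_i$, a chain of additions leads from $q_j$ to $a_i$, each result being an addend of the next addition. The leader starts as $j$ and ends as $i$. Assign to $(j,k)$ the addition where it first changes. There $j$ loses to some $m<j$. Nothing cancels, so $q_m$ is a term of $a_i$, that is, $m\succeq i$. But $m\not\succeq j$, because $m<j$. So $k$ is the only position where $j$ has 1 and $m$ has 0. Thus the two leaders of the assigned addition determine $(j,k)$, and the $n\cdot2^{n-1}$ pairs are assigned different additions.
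\end{proof}

As an illustration, here is an algorithm for $n=2$ that differs from $\FMPD$. Its first step shows that the winner $m$ need not be $i$ itself.

\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
addition & loser $j$ & winner $m$ & pair $(j,k)$\\
\hline
$u=q_{01}+q_{10}$ & $10$ & $01$ & $(10,\,2)$\\
$v=q_{00}+u$ & $01$ & $00$ & $(01,\,1)$\\
$a_{00}=v+q_{11}$ & $11$ & $00$ & none\\
$a_{01}=q_{01}+q_{11}$ & $11$ & $01$ & $(11,\,2)$\\
$a_{10}=q_{10}+q_{11}$ & $11$ & $10$ & $(11,\,1)$\\
\hline
\end{tabular}
\end{center}

The count also applies when only the derivatives of order at most $l$ are wanted. For this task, \cite{Aronov} prunes $\FMPD$ to an algorithm $\FMPD_l$ and gives its number of additions, without a matching lower bound. In the present notation, $\FMPD_l$ keeps the addition $(j,k)$ exactly when $j$ has at most $l$ ones below position $k$.

\begin{theorem}\label{thm:order}
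Let $0\le l<n$. The least number of additions in an additions-only algorithm that evaluates all $a_i$ with $|i|\le l$ is
\begin{equation}\label{eq:Al}
  A_l(n)=\sum_{j=0}^{2^n-1}\min(|j|,\,l+1),
\end{equation}
and $\FMPD_l$ attains it.
\end{theorem}

\begin{proof}
Call $i$ \emph{$k$-light} if it has at most $l$ ones at positions $1,\ldots,k$. In pass $k$, $\FMPD_l$ keeps every addition that writes to a $k$-light cell, and such an addition reads only $(k-1)$-light cells. Every $k$-light cell is also $(k-1)$-light. So, pass by pass, the $k$-light cells hold the same values after pass $k$ as in $\FMPD$. At the end, $s[i]=a_i$ whenever $|i|\le l$. For a fixed $j$, the pairs $(j,k)$ that are kept correspond to its lowest $\min(|j|,l+1)$ ones. This gives the total \eqref{eq:Al}.

Now take any additions-only algorithm for the task. An addition has at most one loser, so it is enough to show that each $j$ loses at least $\min(|j|,l+1)$ times. Suppose $j$ loses exactly $t\le l$ times, to $m_1,\ldots,m_t$. Each of these winners is smaller than $j$, so it has 0 at some position where $j$ has 1. Choose one such position per winner, and let $i$ have 1s at the chosen positions only. Then $|i|\le t\le l$, so the algorithm evaluates $a_i$. This sum contains $q_j$ and none of $q_{m_1},\ldots,q_{m_t}$. The leader therefore never changes along a chain from $q_j$ to $a_i$. Hence $i=j$ and $t\ge|j|$.
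\end{proof}

Grouping the indices in \eqref{eq:Al} by their number of 1s gives
\[
  A_l(n)=(l+1)\cdot2^n-\sum_{t=0}^{l}(l+1-t)\binom{n}{t}.
\]
In particular, the MP alone takes $A_0(n)=2^n-1$ additions, and the MP with the partial sums for its gradient takes $A_1(n)=2^{n+1}-n-2$. For fixed $l$, the relative extra cost $(A_l(n)-A_0(n))/A_0(n)$ tends to $l$ as $n$ grows. The limits $1/8$ and $1$ stated in \cite{Aronov} for $l=1$ and $l=2$ should accordingly read $1$ and $2$.

\section{The Tournament Count and Earlier Proofs}
\label{sec:comparison}

The proofs in \cite{Aronov} and \cite[Theorem 10]{BoyarFind} follow a common plan. They use induction on $n$, halve the inputs, and divide the additions into three classes. One class solves a half-size problem. A second does so after half of the inputs are set to zero. The remaining class joins the two halves and must be shown to contain $2^{n-1}$ additions. For this, \cite{Aronov} observes that each of $2^{n-1}$ outputs uses such an addition. Outputs can share additions, so a further argument is needed, and \cite{BoyarFind} supplies one through the rank of the half-size matrix.

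The proof of Theorem~\ref{thm:main} has none of these steps. It leaves the algorithm unchanged, and it rules out double counting by comparing the digits of two integers. Boyar and Find describe their proof as simpler and more direct than that of Kennes. The comparison with Kennes rests here on their assessment: the journal proof \cite{Kennes} was not consulted, and the announcement \cite{KennesSmets} omits proofs.

The shorter argument also recovers two known extensions of the theorem.

\emph{Other operations.} The only property of addition used was that the set of terms of a result is the union of those of its operands. So the proofs apply unchanged when multiplication by positive constants is free, and when Boolean OR replaces addition. For OR, Theorem~\ref{thm:main} becomes \cite[Theorem 11]{BoyarFind}.

\emph{Other lattices.} Let $\succeq$ in \eqref{eq:sums} be the order of any finite lattice, with the elements numbered so that $j\succeq i$ implies $j\ge i$. Suppose $j$ covers $i$, meaning that $j\succ i$ with no element strictly between. As before, on a chain from $q_j$ to $a_i$ the index $j$ loses to some $m$ with $m\succeq i$ and $m\not\succeq j$. The meet then satisfies $j\succ j\wedge m\succeq i$, so $i=j\wedge m$, and the addition determines the pair $(i,j)$. An additions-only algorithm thus makes at least as many additions as there are covering pairs. This is Kennes's lattice bound \cite[Theorem 6]{KennesSmets}.

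The absence of cancellation is essential to the argument. Like the theorem of \cite{Aronov}, the results here make no claim about algorithms that subtract.

\begin{thebibliography}{9}
\raggedright

\bibitem{Aronov}
V. Aronov, \emph{Fast Derivatives for Multilinear Polynomials}, arXiv:1911.02235, 2019.

\bibitem{Yates}
F. Yates, \emph{The Design and Analysis of Factorial Experiments}, Imperial Bureau of Soil Science, 1937.

\bibitem{Kennes}
R. Kennes, Computational aspects of the M\"obius transformation of graphs, \emph{IEEE Transactions on Systems, Man, and Cybernetics} 22 (1992), 201--223.

\bibitem{KennesSmets}
R. Kennes and P. Smets, Computational aspects of the M\"obius transform, \emph{Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence}, 1990; arXiv:1304.1122.

\bibitem{BoyarFind}
J. Boyar and M. G. Find, Cancellation-free circuits in unbounded and bounded depth, \emph{Theoretical Computer Science} 590 (2015), 17--26. Theorem numbers refer to arXiv:1305.3041.

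\bibitem{Selezneva}
S. N. Selezneva, Lower bound on the complexity of finding polynomials of Boolean functions in the class of circuits with separated variables, \emph{Computational Mathematics and Modeling} 24 (2013), 146--152.

\bibitem{Knuth}
D. E. Knuth, \emph{The Art of Computer Programming, Volume 3: Sorting and Searching}, 2nd edition, Addison-Wesley, 1998.

\end{thebibliography}

\end{document}
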